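# The worst-case cost of spectral expectations: a sharp doubly exponential law for Gaussian spectral clustering on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dölz and Weygandt introduced the spectral expectation of a random spectral bi-clustering, the set where the mean of the second eigenfunction is non-negative. They showed that its Monte Carlo estimator is consistent for Gaussian similarities. We determine how far this can be made quantitative. We consider uniform reference data on an interval of length $L$, bandwidth $\sigma$, and the infinite data limit. The noise is a random map of the interval, with no bound on its size, and signs are gauged so that each sampled cluster is the right-hand subinterval. Put $a=L/(2\sigma)$.

As $a\to\infty$, the largest possible number of connected components of the spectral expectation is $e^{(1+o(1))a^2}$. The supremum of the exponents $\alpha$ for which $M$ Monte Carlo samples give error $O(M^{-\alpha})$ in every noise model is $e^{-(1+o(1))a^2}$. Over models in which every realization has two well-separated clusters, the minimax misclassified mass with $M=\exp(e^{\tau a^2})$ samples tends to $\max\{1-\tau,0\}/2$. In the same setting, the coverage function and the Vorob'ev and oriented distance function expectations can be estimated with mean error at most $1/(2\sqrt M)$.

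## 1. Introduction

### 1.1. Motivation

When data are corrupted at random, their spectral clustering is a random set, and one would like to report its mean. Dölz and Weygandt [4] compare several notions of mean and add a new one, the *spectral expectation*. It is obtained by averaging the eigenfunctions that define the clusters and thresholding the average at zero. They prove that the Monte Carlo approximation of this set is consistent, but give no rate for the set.

The averaged eigenfunction converges at the usual Monte Carlo rate, so one may hope that the set does too. We show that this fails already for one-dimensional data, and we find the order of what can be guaranteed.

### 1.2. Averaging sets versus averaging eigenfunctions

Rescale so that the bandwidth is one and the data space is $[-a,a]$. Each second eigenfunction then has exactly one zero, and each cluster is an interval. An expectation that depends only on the clusters sees one random number, the cut point.

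The spectral expectation also sees the size of the eigenfunction, which involves the square root of the degree function. This root can have branch points at distance $\pi/(2a)$ from the real axis. The natural coordinate is therefore $w=\tanh(az/2)$, in which the ends of the data space lie within $2e^{-a^2}$ of $\pm1$. This suggests that a mean eigenfunction might behave like $w^N$ with $N$ close to $e^{a^2}$. The difficulty is to produce so much cancellation with *positive* weights and with functions that each change sign only once, all in the same direction.

### 1.3. Related work

The closest work is [4], whose framework we use. It rests on the fixed-bandwidth consistency theory of [11]; see [3] for recent finite-sample bounds on spectra. Consistency of plug-in level sets is treated in [1], and Monte Carlo estimation of the Vorob'ev and oriented distance function (ODF) expectations in [6] and [7]. Rates for level sets usually assume a margin condition [12], and Lee and Wasserman [10] impose one on an eigenfunction to study nodal domains. We instead determine which margin exponent the model itself guarantees. We know of no earlier rate or lower bound for the spectral expectation.

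Several of our tools are classical. Monotonicity of the second eigenfunction belongs to the oscillation theory of totally positive kernels [8]. Counting zeros by Jensen's formula was used in [5, 13] to show that Gaussian mixtures with centres in $[-a,a]$ have $O(a^2)$ modes, and this order is attained [9, 13]. In our problem the degree normalization turns the quadratic count into an exponential one. The minimax bounds use Le Cam's two-point method [15]. The main new ingredient is the positive spanning property in Theorem 5.1.

### 1.4. Contributions

Items 1–3 concern uniform reference data on $[-a,a]$, the infinite data limit, and the gauge that selects the right-hand cluster.

1. We prove that the spectral expectation has $O(a^2e^{a^2})$ components, and that its Monte Carlo estimator converges with an exponent of order at least $a^{-2}e^{-a^2}$.
2. For large $a$ we construct noise models which match both bounds up to a factor $e^{o(a^2)}$. They satisfy the standing assumptions of [4], and every realization has a spectral gap close to one.
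3. We compute the limiting minimax error over such models for doubly exponential sample sizes. With $\exp(e^{o(a^2)})$ samples, no estimator is asymptotically better in the worst case than a coin toss.
4. In higher dimensions we prove an algebraic rate for bounded reference densities, eigenvalues at most $1/2$ and a non-zero mean eigenfunction. The lower bounds carry over to product domains, but we do not determine the sharp constant there.

These are worst-case results. Our examples move points by distances comparable to $a$, which the assumptions of [4] allow. We claim no lower bound for small noise, or for the independent additive noise in the experiments of [4].

### 1.5. Outline

Section 2 collects properties of the second eigenfunction, and Section 3 defines the noise models and estimators. Section 4 bounds the zeros and sublevel sets of a mean eigenfunction. Section 5 contains the construction. Section 6 states and proves the main theorem, and Section 7 concludes.

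## 2. Spectral clustering on an interval

### 2.1. Continuous spectral partitioning

Let $\mathcal X=[-a,a]$ with $a\ge2$, and let $k(x,y)=e^{-(x-y)^2/2}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For a probability measure $Q$ on $\mathcal X$ which is not a point mass, put
$$
d_Q(x)=\int k(x,y)\,dQ(y),\qquad
\mathcal T_Qf(x)=\int\frac{k(x,y)f(y)}{\sqrt{d_Q(x)d_Q(y)}}\,dQ(y),\qquad
\mathcal U_Q=I-\mathcal T_Q .
$$
On $L^2(Q)$ the operator $\mathcal T_Q$ is compact and positive definite. Its top eigenvalue $1$ is simple, with eigenfunction $\sqrt{d_Q}$.

Let $\lambda_Q\in(0,1)$ be the second smallest eigenvalue of $\mathcal U_Q$. Let $f_Q$ be a corresponding eigenfunction with $\|f_Q\|_{L^2(Q)}=1$, which is the continuous form of the Euclidean normalization in [4]. We extend $f_Q$ to $\mathbb R$ by the eigenvalue equation and write $u_Q=f_Q/\sqrt{d_Q}$.

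(The extension formula in [4, Section 2.2] is printed with $k$ in place of the normalized similarity. We use the actual eigenfunctions, which are the subject of the consistency theorem in [4, Section 5.3].)

**Lemma 2.1.** *The eigenvalue $\lambda_Q$ is simple, and the sign of $f_Q$ can be chosen such that $u_Q'>0$ on $\mathbb R$. The function $f_Q$ has a unique zero $x_Q$, and $x_Q\in(-a,a)$.*

*Proof.* Let $dQ^x=k(x,\cdot)\,dQ/d_Q(x)$. The operator $\mathcal T_Q$ is similar to $\mathcal Mu(x)=\int u\,dQ^x$. Let $I_Q$ be the convex hull of the support of $Q$. For $u\in C^1(I_Q)$,
$$
(\mathcal Mu)'(x)=\operatorname{Cov}_{Q^x}(u(Y),Y)=\int_{I_Q}\operatorname{Cov}_{Q^x}(\mathbf 1_{Y>v},Y)\,u'(v)\,dv .
$$
The last kernel is positive for interior $v$. It defines a compact, strongly positive operator on $C(I_Q)$, which represents $\mathcal M$ modulo constants. Its non-zero eigenvalues are therefore those of $\mathcal T_Q$ other than $1$.

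By the Krein–Rutman theorem [2, Theorem 19.3], the spectral radius of such an operator is a simple eigenvalue with a positive eigenfunction. Hence $u_Q'>0$ on $I_Q$, and on $\mathbb R$ by the displayed formula. The zero exists and is interior because $\int u_Qd_Q\,dQ=0$. ∎

We always use this sign, so that $\{f_Q\ge0\}\cap\mathcal X=[x_Q,a]$.

### 2.2. Analytic continuation

Let $\mathcal S=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/(2a)\}$. The map $w(z)=\tanh(az/2)$ sends $\mathcal S$ conformally onto the unit disc. From $e^{az}=(1+w)/(1-w)$ we get
$$
\cos(a\operatorname{Im}z)=\frac{1-|w|^2}{|1-w^2|}\ge1-|w|,\qquad
1-|w(x)|\ge e^{-a|x|}\quad(x\in\mathbb R).\tag{2.1}
$$

**Lemma 2.2.** *The function $f_Q$ is holomorphic on $\mathcal S$. With $\beta_Q=u_Q'(0)$,*
$$
|f_Q(z)|\le\frac{e^{Ca^2}\beta_Q}{\cos^2(a\operatorname{Im}z)}\quad(z\in\mathcal S),\qquad
\frac{f_Q(x)}{x-x_Q}\ge e^{-Ca^2}\beta_Q\quad(|x|\le2a),\tag{2.2}
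$$
$$
e^{-Ca^2}\le\beta_Q\le e^{Ca^2}/(1-\lambda_Q).\tag{2.3}
$$

*Proof.* Put $Z(z)=e^{z^2/2}d_Q(z)=\int e^{zy-y^2/2}dQ(y)$ and $x=\operatorname{Re}z$. On $\mathcal S$ we have $\operatorname{Re}Z(z)\ge\cos(a\operatorname{Im}z)Z(x)>0$. Thus $\sqrt{d_Q}$, $u_Q$ and $f_Q$ are holomorphic there, and
$$
(1-\lambda_Q)u_Q'(z)=\frac1{2Z(z)^2}\iint e^{z(y+y')}e^{-(y^2+y'^2)/2}(y-y')\big(u_Q(y)-u_Q(y')\big)\,dQ(y)\,dQ(y').
$$
All factors after $e^{z(y+y')}$ have a non-negative product. Therefore
$$
|u_Q'(z)|\le\frac{u_Q'(x)}{\cos^2(a\operatorname{Im}z)},\qquad |(\log u_Q')'(x)|\le4a .
$$
Integrating from $x_Q$ gives
$$
|u_Q(z)|\le(|x|+a+1)\,e^{4a(|x|+a)}\beta_Q\cos^{-2}(a\operatorname{Im}z).
$$
Since $|d_Q(z)|^{1/2}\le Ce^{-x^2/4+a|x|/2}$, the first bound in (2.2) follows. The second follows from $u_Q'\ge e^{-8a^2}\beta_Q$ and $d_Q\ge e^{-9a^2/2}$ on $[-2a,2a]$.

The lower bound in (2.3) follows from (2.2) and $\sup_{\mathcal X}|f_Q|\ge1$. For the upper bound, use $(1-\lambda_Q)\beta_Q=\operatorname{Cov}_{Q^0}(u_Q(Y),Y)$, the normalization of $f_Q$, and $d_Q\ge e^{-2a^2}$ on $\mathcal X$. ∎

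**Lemma 2.3.** *If $Q_n\to Q$ weakly, then the ordered eigenvalues of $\mathcal T_{Q_n}$, padded with zeros, converge to those of $\mathcal T_Q$. Moreover, $f_{Q_n}\to f_Q$ locally uniformly on $\mathcal S$.*

*Proof.* Pull the operators back to $L^2(0,1)$ by the quantile functions. Their kernels converge boundedly and almost everywhere, so the operators converge in Hilbert–Schmidt norm. The eigenvalues converge, and so do the pulled-back second eigenfunctions, up to sign. The eigenvalue equation turns this into locally uniform convergence on $\mathcal S$. Monotonicity of $u_{Q_n}$ fixes the sign. ∎

### 2.3. Two-point measures

For $h>0$ and $b,s\in\mathbb R$, let
$$
Q_{b,h,s}=\frac{e^s\delta_{b-h}+e^{-s}\delta_{b+h}}{2\cosh s},\qquad \kappa_h=e^{-2h^2}.
$$
With $t=h(x-b)$, the degree function is proportional to $e^{-(x-b)^2/2}\cosh(t-s)$. Orthogonality to $\sqrt{d_Q}$ shows that $f_Q$ is a positive multiple of
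$$
d_Q(x)^{-1/2}\Big(\frac{k(x,b+h)}{d_Q(b+h)}-\frac{k(x,b-h)}{d_Q(b-h)}\Big).
$$
Since $d_Q(b\pm h)$ is proportional to $\cosh(h^2\mp s)$, this is a positive multiple of $\psi_{h,s}(x-b)$, where
$$
\psi_{h,s}(y)=e^{-y^2/4}g_{h,s}(hy),\qquad
g_{h,s}(t)=\frac{\sinh(t+s)+\kappa_h\sinh(t-s)}{\sqrt{\cosh(t-s)}}.\tag{2.4}
$$
Note that $\psi_{h,-s}(-y)=-\psi_{h,s}(y)$. The operator $\mathcal T_Q$ has rank two, and its trace gives
$$
\lambda_{Q_{b,h,s}}=\frac{\kappa_he^{2s}}{1+\kappa_he^{2s}}+\frac{\kappa_he^{-2s}}{1+\kappa_he^{-2s}}\le2e^{2|s|-2h^2}.\tag{2.5}
$$
This eigenvalue is strictly decreasing in $h$.

## 3. Expectations and their estimators

### 3.1. Noise models

Let $\mathbb P_{\mathcal X}$ be the uniform distribution on $\mathcal X$. A *noise model* is a probability space $\Omega$ with a measurable map $\varepsilon:\mathcal X\times\Omega\to\mathcal X$ that satisfies Assumption 1 below. We write $Q(\omega)$ for the image of $\mathbb P_{\mathcal X}$ under $\varepsilon(\cdot,\omega)$, and
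$$
f(\omega)=f_{Q(\omega)},\qquad\lambda(\omega)=\lambda_{Q(\omega)},\qquad A(\omega)=[x_{Q(\omega)},a].
$$

**Assumption 1.**

1. Each $Q(\omega)$ has support $\mathcal X$.
2. The set of second eigenvalues of $\mathcal U_{\mathbb P_{\mathcal X}}$ and of all $\mathcal U_{Q(\omega)}$ has positive distance from the union of their remaining spectra on $C(\mathcal X)$.
3. There is $\omega^\star$ such that $\int f(\omega)f(\omega^\star)\,d\mathbb P_{\mathcal X}>0$ for all $\omega$.

The first two items are the assumptions of [4, Section 5.3]. The third says that our sign convention is a gauge in the sense of [4, Section 3.2], in the infinite data limit. Item 2 keeps $\lambda(\omega)$ away from $1$, so $\beta_{Q(\omega)}$ is bounded by (2.3).

**Definition 3.1.** A noise model is *well clustered* if $\Omega$ is finite and, for every $\omega$, the following hold:

- $\varepsilon(\cdot,\omega)$ is an increasing smooth diffeomorphism of $\mathcal X$;
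- $\lambda(\omega)\le1/a$;
- the third smallest eigenvalue of $\mathcal U_{Q(\omega)}$ is at least $1-1/a$.

### 3.2. Expectations that depend only on the clusters

Let $E_M$ denote the average over independent samples $\omega_1,\dots,\omega_M$. For a random set $\hat A$ estimating a set $B$, its *error* is $\mathbb E[\mathbb P_{\mathcal X}(\hat A\triangle B)]$.

**Proposition 3.2.** *In every noise model, $[\mathbb E[x_Q],a]$ is the ODF expectation and a Vorob'ev expectation of $A$. Its empirical version $[E_M[x_Q],a]$ has error at most $1/(2\sqrt M)$. The same bound holds for the mean $L^1(\mathbb P_{\mathcal X})$-error of the empirical coverage function.*

*Proof.* The oriented distance function of $A(\omega)$ is $x-x_{Q(\omega)}$. The coverage function is non-decreasing, so the right-hand interval with the mean volume is a Vorob'ev expectation. The bounds follow from $\operatorname{Var}x_Q\le a^2$ and $\operatorname{Var}\mathbf 1_A(x)\le1/4$. ∎

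### 3.3. The spectral expectation

With $F=\mathbb E[f]$, the spectral expectation and its Monte Carlo estimator are
$$
\mathbb E_\sigma[A]=\{x\in\mathcal X:F(x)\ge0\},\qquad
E_{M,\sigma}[A]=\{x\in\mathcal X:E_M[f](x)\ge0\}.
$$
An *estimator* is any random set computed from the maps $\varepsilon(\cdot,\omega_1),\dots,\varepsilon(\cdot,\omega_M)$ and independent auxiliary randomness. This includes the finite-data estimators of [4, Section 5.3], for any number of data points. The minimax error is
$$
\mathcal R_a(M)=\inf_{\hat A}\ \sup_{\text{well-clustered models}}\ \mathbb E\big[\mathbb P_{\mathcal X}(\hat A\triangle\mathbb E_\sigma[A])\big].
$$

## 4. Zeros and sublevel sets of the mean eigenfunction

The first lemma is a standard estimate of Jensen–Cartan type, written for the strip.

**Lemma 4.1.** *Let $G$ be holomorphic on $\mathcal S$, with $|G(z)|\le\cos^{-2}(a\operatorname{Im}z)$ and $|G(0)|\ge e^{-\Lambda}$. Let $r>0$ and $N\ge3e^{ar}(\Lambda+2ar+3)$. Then $G$ has at most $N$ zeros in $[-r,r]$, and for all $t>0$,*
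$$
\big|\{x\in[-r,r]:|G(x)|\le t\}\big|\le4N^2t^{1/N}.
$$

*Proof.* Put $\rho=e^{-ar}/3$ and regard $\tilde G=\rho^2G$ as a function of $w$. By (2.1), $|\tilde G|\le1$ for $|w|\le1-\rho$, and $[-r,r]$ is mapped into $|w|\le1-3\rho$. Also $|\tilde G(0)|\ge e^{-\rho N}$.

Let $w_1,\dots,w_m$ be the zeros in $|w|\le1-2\rho$, and let $B$ be their Blaschke product for the disc of radius $1-\rho$. Then $|\tilde G/B|\le1$. Hence $e^{-\rho N}\le|B(0)|\le e^{-\rho m}$, which gives $m\le N$.

Harnack's inequality for $-\log|\tilde G/B|$ in $|w|<1-2\rho$ yields
$$
|G|\ge e^{-2N}|B|\ge e^{-2N}\prod_{j\le m}\frac{|w-w_j|}2\qquad(|w|\le1-3\rho).
$$
If $t^{1/N}\ge e^{-2}$, the measure bound is trivial. Otherwise, $|G|\le t$ forces $|w-w_j|\le2e^2t^{1/N}$ for some $j$. The bound follows because $dx/dw\le e^{ar}\le N/9$ on $[-r,r]$. ∎

**Proposition 4.2.** *There is an absolute constant $C_0$ such that the following holds for every noise model and every $\theta\in[0,1]$. Put*
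$$
N_\theta=C_0a^2e^{(1-\theta)a^2},\qquad\mathcal X_\theta=\{\theta a\le|x|\le a\}.
$$
*Then $F$ has at most $N_\theta$ zeros in $\mathcal X_\theta$, and*
$$
\mathbb P_{\mathcal X}\big(\mathcal X_\theta\cap\{|F|\le t\}\big)\le N_\theta^2\,t^{1/N_\theta}\qquad(t>0).\tag{4.1}
$$
*Moreover, with $\lambda^*=\sup_\omega\lambda(\omega)$,*
$$
\mathbb E\Big[\mathbb P_{\mathcal X}\big(\mathcal X_\theta\cap(E_{M,\sigma}[A]\triangle\mathbb E_\sigma[A])\big)\Big]
\le N_\theta^2M^{-1/(4N_\theta)}+\frac{e^{Ca^2}}{(1-\lambda^*)^2}M^{-1/2}.\tag{4.2}
$$

*Proof.* Let $\bar\beta=\mathbb E[\beta_Q]$ and $a'=a+1/a$. Averaging (2.2) gives
$$
|F(z)|\le e^{Ca^2}\bar\beta\cos^{-2}(a\operatorname{Im}z),\qquad \pm F(\pm a')\ge e^{-Ca^2}\bar\beta .
$$
There is no cancellation in the second inequality, because all $f(\omega)$ have the same sign at $a'$, and likewise at $-a'$.

Apply Lemma 4.1 to $F(\pm a'+z)/(e^{Ca^2}\bar\beta)$, with $\Lambda=O(a^2)$ and $r=(1-\theta)a+1/a$. By (2.3) the denominator may be taken to be at least one. This gives the zero count and (4.1).

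For (4.2), take $t=M^{-1/4}$. Where $|F(x)|>t$, Chebyshev's inequality bounds the probability of a wrong sign by $M^{-1/2}\operatorname{Var}f(\cdot)(x)$. Lemma 2.2 bounds this variance. ∎

Estimate (4.1) also applies to finite data. If $\tilde F$ is any approximation of $F$, then $\{\tilde F\ge0\}$ misclassifies mass at most $N_0^2\|\tilde F-F\|_{C(\mathcal X)}^{1/N_0}$.

## 5. Noise models with a flat mean eigenfunction

Fix $\vartheta\in(0,1)$, and put
$$
\delta=\frac{1-\vartheta}7,\qquad N=\lceil e^{\vartheta a^2}\rceil,\qquad h=\delta a,\qquad S=(1-4\delta)a^2 .
$$
Throughout this section $a$ is large in terms of $\vartheta$, and constants may depend on $\vartheta$. Let $\mathcal Q$ consist of the two families
$$
Q_{b,h,s}\quad(|b|\le a-h,\ |s|\le1),\qquad\qquad Q_{0,a,s}\quad(|s|\le S).
$$
The first family translates a pair of clusters. The second places the clusters at the ends of $\mathcal X$ and varies their masses.

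### 5.1. Prescribing Taylor coefficients

For $f$ holomorphic near $0$, define $J_jf$ by
$$
\frac{e^{z^2/4}f(z)}{\cosh(az/2)}=\sum_{j\ge0}(J_jf)\,w(z)^j,
$$
and let $Jf=(J_0f,\dots,J_{N-1}f)$. This vector is related to the first $N$ Taylor coefficients of $f$ by an invertible triangular matrix. A family of vectors *positively spans* $\mathbb R^N$ if every vector is a finite combination of its members with non-negative coefficients.

**Theorem 5.1.** *For $a\ge a_0(\vartheta)$, the vectors $Jf_Q$, $Q\in\mathcal Q$, positively span $\mathbb R^N$.*

*Proof.* Suppose not. A proper convex cone lies in a closed half-space. So, along a sequence $a\to\infty$, there are functionals
$$
\ell=\sum_{j<N}c_jJ_j,\qquad\sum_{j<N}|c_j|=1,\qquad\ell(f_Q)\ge0\quad(Q\in\mathcal Q).
$$
Call a quantity *negligible* if it is $O(e^{-Ka^2})$ along this sequence for every fixed $K$. Multiplication by $e^{Ca^2}$ preserves negligibility. We shall use the first family to show that $\ell$ is negligible on functions that extend to a large disc, and the second to reach a contradiction.

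Let $D=\{z\in\mathcal S:|w(z)|\le1-1/N\}$. On $D$ we have $e^{a|\operatorname{Re}z|}\le2N$, and hence $|z|\le(1-6\delta)a=a-6h$. Since $1/\cosh(az/2)=\sqrt{1-w^2}$, Cauchy's estimate in $w$ gives
$$
|\ell(f)|\le e^{a^2}\sup_D|f|.\tag{5.1}
$$

**Step 1: translates.** For $b\in\mathbb R$, set
$$
m(b)=\int_{-1}^1\big|\ell\big(\psi_{h,s}(\cdot-b)\big)\big|\,ds,\qquad V=\int_{|b|\le a-h}m(b)\,db .
$$
We show that $V$ is negligible.

By the symmetry of $\psi_{h,s}$, the integral $\int_{\mathbb R}\int_{-1}^1\psi_{h,s}(z-b)\,ds\,db$ vanishes for real $z$. It converges absolutely and uniformly on $D$, so $\ell$ annihilates it. Since $\ell(\psi_{h,s}(\cdot-b))\ge0$ for $|b|\le a-h$, we obtain
$$
V\le\int_{|b|>a-h}m(b)\,db.\tag{5.2}
$$

Write $\kappa=\kappa_h$, and let $b\in I=[a-5h,a-h]$. Put
$$
\zeta=e^{2h(z-b)},\qquad G_b(z)=e^{-(z-b)^2/4-h(z-b)/2},
$$
$$
\Gamma_s(\zeta)=\frac{(e^s+\kappa e^{-s})\zeta-(e^{-s}+\kappa e^s)}{\sqrt{2(e^s+e^{-s}\zeta)}} .
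$$
On $D$ we have $|\zeta|\le\kappa$ and $|G_b|\le e^{a^2}$. The functions $\Gamma_s$, $|s|\le1$, are uniformly bounded on $|\zeta|\le e^{-3}$. Substitution in (2.4) gives, on $D$,
$$
\psi_{h,s}(z-b-4jh)=\kappa^{2j^2-j}\,G_b(z)\,\zeta^j\,\Gamma_s(\kappa^{4j}\zeta),\qquad j=0,1,2,\dots\tag{5.3}
$$

Fix an integer $K\ge1$, and consider the first $K$ Taylor coefficients of $\Gamma_s$ as functions of $s\in[-1,1]$. At $\kappa=0$, the $i$-th coefficient is $e^{-3s/2}$ times a Laurent polynomial in $e^{-2s}$ whose top degree is exactly $i$. These functions are linearly independent. Their Gram matrix therefore has a bounded inverse for all sufficiently small $\kappa$.

It follows that for every holomorphic $H$ with $|H|\le1$ on $|\zeta|\le e^{-3}$, there is a weight $\rho$ with $|\rho|\le C_K$ such that $H-\int_{-1}^1\rho(s)\Gamma_s\,ds$ vanishes to order $K$ at $0$. By the Schwarz lemma this difference is at most $C_K|\zeta|^K$. Using (5.1) and the case $j=0$ of (5.3), we find
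$$
|\ell(G_bH(\zeta))|\le C_K\big(m(b)+e^{2a^2}\kappa^K\big),\qquad b\in I.\tag{5.4}
$$

By (5.3) and (5.4), for all $j\ge1$,
$$
m(b+4jh)\le C_K\kappa^j\big(m(b)+e^{2a^2}\kappa^K\big).
$$
The intervals $I+4jh$ tile $[a-h,\infty)$. The estimate used no property of $\ell$ other than (5.1), so it also holds for $f\mapsto\ell(f(-\,\cdot))$. This treats $(-\infty,-a+h]$. Now (5.2) gives
$$
V\le C_K\big(\kappa V+ae^{2a^2}\kappa^K\big).
$$
As $\kappa=e^{-2\delta^2a^2}$ and $K$ is arbitrary, $V$ is negligible. Taking $H=1$ in (5.4) shows that $\int_I|\ell(G_b)|\,db$ is negligible too.

**Step 2: polynomials.** The function $\Phi(v)=\ell(e^{-z^2/4+avz})$ is entire and bounded by $e^{Ca^2}$ on $|v|\le3$. We have
$$
\ell(G_b)=e^{-b^2/4+hb/2}\,\Phi\Big(\frac{b-h}{2a}\Big).
$$
Hence a primitive of $\Phi$ is uniformly negligible on the fixed interval $I_0=[\frac12-3\delta,\frac12-\delta]$.

By the two-constants theorem [14, Section 4.3], a holomorphic function bounded by $B$ on $|v|\le3$ and by $\eta\le B$ on $I_0$ is bounded by $\eta^cB^{1-c}$ on $|v|\le2$. Here $c>0$ depends only on $I_0$. Apply this to the primitive and differentiate. It follows that $\sup_{|v|\le1}|\Phi|$ is negligible.

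For fixed $K\ge1$ and $j\le Ka^2$, Cauchy's estimate gives
$$
\big|\ell\big(e^{-z^2/4}(z/a)^j\big)\big|=a^{-2j}|\Phi^{(j)}(0)|\le K^{Ka^2}\sup_{|v|\le1}|\Phi|.
$$
The right-hand side is negligible.

**Step 3: functions on a large disc.** Let $H$ be holomorphic on $|z|\le(1-5\delta)a$, with $|H|\le e^{Ca^2}$. We claim that
$$
\ell(e^{-z^2/4}H)\ \text{ is negligible.}\tag{5.5}
$$
The coefficient of $(z/a)^j$ in $H$ is at most $e^{Ca^2}(1-5\delta)^{-j}$. By Step 2, the terms with $j\le Ka^2$ contribute a negligible amount. By (5.1), the remainder contributes at most
$$
e^{C'a^2}\Big(\frac{1-6\delta}{1-5\delta}\Big)^{Ka^2},
$$
with $C'$ independent of $K$. Since $K$ is arbitrary, (5.5) follows. In particular, $c_0=\ell(e^{-z^2/4}\cosh(az/2))$ is negligible.

**Step 4: averaging over the masses.** Put $\Psi(t)=\int_{-S}^S\sqrt{\cosh(t-s)}\,ds$. Writing $t+s=2t-(t-s)$ in (2.4) gives
$$
\int_{-S}^Sg_{a,s}(t)\,ds=\sinh(2t)\Psi(t)-2(\cosh2t-\kappa_a)\Psi'(t).
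$$
Moreover,
$$
\Psi'(t)=\sqrt{\cosh(t+S)}-\sqrt{\cosh(t-S)}.
$$
All zeros of $\cosh$ are imaginary. So these functions continue from a neighbourhood of $0$ to the disc $|t|<S$, where they are bounded by $e^{Ca^2}$. The functional $\ell$ depends only on germs at $0$. Hence (5.5), with $t=az$, shows that
$$
\int_{-S}^S\ell(\psi_{a,s})\,ds\ \text{ is negligible.}\tag{5.6}
$$
The integrand is non-negative by the choice of $\ell$.

**Step 5: Legendre polynomials.** With $\xi=\tanh s$ and $w=\tanh(t/2)$,
$$
\frac{g_{a,s}(t)}{\cosh(t/2)}=\sqrt{\cosh s}\;\frac{2(1+\kappa_a)w+(1-\kappa_a)\xi(1+w^2)}{\sqrt{1-2\xi w+w^2}} .
$$
The reciprocal of the last square root is the generating function of the Legendre polynomials $P_j(\xi)$. Therefore $\ell(\psi_{a,s})=\sqrt{\cosh s}\,p(\xi)$, where
$$
p=2(1+\kappa_a)\sum_{j<N}c_jP_{j-1}+(1-\kappa_a)\,\xi\sum_{j<N}c_j(P_j+P_{j-2}),\qquad P_{-1}=P_{-2}=0 .
$$

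Let $\|p\|_*$ be the sum of the moduli of the Legendre coefficients of $p$. Since $\deg p\le N$ and $|P_j|\le1$ on $[-1,1]$,
$$
\|p\|_{L^\infty(-1,1)}\le\|p\|_*\le\tfrac12(N+1)^2\|p\|_{L^1(-1,1)} .
$$
Using $d\xi\le ds$ and $1-\tanh S\le2e^{-2S}$, we also have
$$
\|p\|_{L^1(-1,1)}\le\int_{-S}^S\ell(\psi_{a,s})\,ds+4e^{-2S}\|p\|_* .
$$
As $N^2e^{-2S}\to0$, these inequalities and (5.6) show that $\|p\|_*$ is negligible.

On the other hand, $(2j+1)\xi P_j=(j+1)P_{j+1}+jP_{j-1}$, so multiplication by $\xi$ does not increase $\|\cdot\|_*$. Thus
$$
\|p\|_*\ge2(1+\kappa_a)(1-|c_0|)-2(1-\kappa_a)\ge4\kappa_a-4|c_0|.
$$
This makes $\kappa_a=e^{-2a^2}$ negligible, a contradiction. ∎

### 5.2. The gauge

**Lemma 5.2.** *For large $a$, every $Q\in\mathcal Q$ satisfies $\int_{-a}^af_Q\,\psi_{a,0}\,dx>0$.*

*Proof.* Consider first the second family. The function $g_{a,s}$ is a positive combination of $e^t/\sqrt{\cosh(t-s)}$ and $-e^{-t}/\sqrt{\cosh(t-s)}$, and both are increasing. Since $\psi_{a,0}$ is odd and positive on $(0,a]$, the claim follows by pairing $x$ with $-x$.

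For the first family, we may assume $b\ge0$ by symmetry. For $|s|\le1$ we have $|g_{h,s}(t)|\le Ce^{|t|/2}$, and $\operatorname{sign}(t)g_{h,s}(t)\ge ce^{|t|/2}$ when $|t|\ge2$. The same holds for $g_{a,0}$. Put
$$
\Pi(x)=e^{-(h^2+a^2)/4}\psi_{h,s}(x-b)\psi_{a,0}(x),\qquad q(x)=(|x-b|-h)^2+(a-|x|)^2 .
$$
Then $|\Pi|\le Ce^{-q/4}$ everywhere, and $\Pi\ge ce^{-q/4}$ outside $[-2/h,b+2/h]$.

For $x=b-y\in[0,b]$,
$$
q(x)=h^2+(a-b)^2+2y^2+2y(a-b-h)\ge h^2+(a-b)^2 .
$$
The function $q$ is $O(a)$-Lipschitz on $\mathcal X$, so this bound holds on $[-2/h,b+2/h]$ up to an additive constant. The negative part of $\Pi$ thus has integral at most $Ca\,e^{-h^2/4}e^{-(a-b)^2/4}$.

On $[b+h-1,b+h]$ we have $q\le1+(a-b)^2$. This interval contributes at least $ce^{-(a-b)^2/4}$, which dominates for large $a$. ∎

### 5.3. Smooth models with full support

**Proposition 5.3.** *For $a\ge a_0(\vartheta)$ there are a finite set $\Omega$ and maps $\varepsilon(\cdot,\omega)$ with the following properties.*

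1. *Every strictly positive probability vector on $\Omega$ defines a well-clustered noise model.*
2. *Every vector in $\mathbb R^N$ is a combination of the $Jf(\omega)$ with strictly positive coefficients.*
3. *There are $\omega_\pm\in\Omega$ such that $\pm f(\omega_\pm)\ge e^{-Ca^2}$ on $[-\vartheta a,\vartheta a]$.*

*Proof.* By Theorem 5.1, some finite subfamily of $\mathcal Q$ has positively spanning vectors $Jf_Q$. Add $Q_{0,a,0}$, labelled $\omega^\star$, and $Q_{\mp(a-h),h,0}$, labelled $\omega_\pm$. By (2.5) and Lemma 5.2, this finite family has the following properties:

- its vectors $Jf_Q$ positively span $\mathbb R^N$;
- the gauge integrals against $f(\omega^\star)$ are positive;
- the second eigenvalues are less than $1/a$;
- the third eigenvalues, which equal $1$, exceed both $1-1/a$ and $\lambda_{\mathbb P_{\mathcal X}}$;
- $\pm x_{Q(\omega_\pm)}<-\vartheta a-1$.

All five properties persist under small weak perturbations, by Lemma 2.3.

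First move the two atoms of each measure slightly closer together. By the strict monotonicity in (2.5), we can arrange that no second eigenvalue lies in the spectrum of $\mathcal U_{\mathbb P_{\mathcal X}}$, which is discrete below $1$. Then replace each measure by a sufficiently close one with a smooth positive density on $\mathcal X$. Let $\varepsilon(\cdot,\omega)$ be the increasing map that transports $\mathbb P_{\mathcal X}$ to this measure.

The finitely many second eigenvalues now avoid the closed union of the remaining spectra. So Assumption 1 holds, and item 1 follows.

For item 2, express $-\sum_\omega Jf(\omega)$ as a non-negative combination. This represents $0$ with strictly positive coefficients, and we may add this representation to any other. Item 3 follows from Lemma 2.2. ∎

## 6. Complexity analysis

### 6.1. Sharp bounds on an interval

**Theorem 6.1.** *Consider the noise models of Section 3.1. Let $\vartheta\in(0,1)$ and $a\ge a_0(\vartheta)$, and put*
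$$
N_-=\lceil e^{\vartheta a^2}\rceil,\qquad N_+=C_0a^2e^{a^2}.
$$

1. *In every noise model, $\mathbb E_\sigma[A]$ has at most $N_++1$ connected components. In some well-clustered model it has at least $\lfloor N_-/2\rfloor$.*

2. *In every noise model, the error of $E_{M,\sigma}[A]$ is $O(M^{-1/(4N_+)})$ as $M\to\infty$. In some well-clustered model it is at least $cM^{-1/(2N_-)}$ for all large $M$, with $c>0$ depending on the model. Moreover,*
$$
\mathcal R_a(M)\ge\frac1{4a^2}M^{-1/N_-}\qquad\text{for all }M\ge1.\tag{6.1}
$$

3. *If $a\to\infty$ and $a^{-2}\log\log M\to\tau\in[0,\infty)$, then*
$$
\mathcal R_a(M)\longrightarrow\tfrac12\max\{1-\tau,0\}.\tag{6.2}
$$
*For $\tau>1$, the error of $E_{M,\sigma}[A]$ itself tends to zero, uniformly over all noise models with $\lambda(\omega)\le1/2$.*

**Remark 1.** Since $\vartheta<1$ is arbitrary, the first two items determine the extremal number of components and the extremal convergence exponent up to a factor $e^{o(a^2)}$. In the original units $a^2=L^2/(4\sigma^2)$. Thus the threshold for vanishing minimax error is
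$$
\log\log M=(1+o(1))\,\frac{L^2}{4\sigma^2}.
$$

*Proof of Theorem 6.1.* The upper bounds in items 1 and 2 are Proposition 4.2 with $\theta=0$. For the lower bounds, take the family of Proposition 5.3 and write $N=N_-$.

**Components.** Taylor coefficients at $0$ are limits of divided differences, and positive spanning by a finite family is an open condition. So, for distinct $x_1<\dots<x_N$ sufficiently close to $0$, the divided differences of the $f(\omega)$ at these nodes positively span $\mathbb R^N$. The same then holds for the value vectors $(f(\omega)(x_j))_{j\le N}$.

Hence some strictly positive probability vector gives $\operatorname{sign}F(x_j)=(-1)^j$ for all $j$. The resulting spectral expectation has at least $\lfloor N/2\rfloor$ components.

**A fixed model with slow convergence.** Choose a strictly positive probability vector $\pi$ such that $JF=0$. Then $F$ vanishes at $0$ to order at least $N$. Thus $|F(x)|=O(M^{-1/2})$ for $|x|\le M^{-1/(2N)}$.

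The variables $f(\cdot)(x)$ are bounded. By Proposition 5.3(3), their variances are bounded below near $x=0$. The Berry–Esseen theorem shows that, for large $M$, the average $E_M[f](x)$ takes each sign with probability bounded away from zero, uniformly on this interval. Integration over $x$ gives the bound $cM^{-1/(2N)}$.

**A two-point bound.** Keep this $\pi$ and $F$. By (2.1) and Lemma 2.2, $|F|\le e^{Ca^2}$ on $D\cup\mathcal X$. Apply the Schwarz lemma on $D$, and note that $|w|^N\ge1/4$ outside $D$. This gives
$$
|F(x)|\le e^{Ca^2}|w(x)|^N\qquad(x\in\mathcal X).
$$
For $0<\eta<1$, consider the two well-clustered models $\pi^\pm=(1-\eta)\pi+\eta\delta_{\omega_\pm}$. Their mean eigenfunctions are $F^\pm=(1-\eta)F+\eta f(\omega_\pm)$. For a sufficiently large constant $C_1$, we have $F^+>0>F^-$ on
$$
W_\eta=\big\{x:|x|\le\vartheta a,\ |w(x)|^N\le\eta e^{-C_1a^2}\big\}.
$$
The laws of $M$ samples from the two models have total variation distance at most $M\eta$. At each $x\in W_\eta$, the two misclassification probabilities of any estimator therefore sum to at least $1-M\eta$. Consequently,
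$$
\mathcal R_a(M)\ge\tfrac12(1-M\eta)\,\mathbb P_{\mathcal X}(W_\eta).\tag{6.3}
$$

**Inequality (6.1).** Take $\eta=1/(2M)$. For $|x|\le M^{-1/N}/a$, the bound $|w(x)|\le a|x|/2$ gives $|w(x)|^N\le2^{-N}/M$. For large $a$ these points lie in $W_\eta$, whatever $M$ is. Now apply (6.3).

**The lower bound in (6.2).** Let $\tau<1$. Choose $\vartheta\in(\tau,1)$ and $0<\theta<\vartheta-\tau$, and take $\eta=1/(aM)$. For $|x|\le\theta a$ and large $a$, (2.1) gives
$$
|w(x)|^N\le\exp\big(-e^{(\vartheta-\theta)a^2}\big)\le\eta e^{-C_1a^2}.
$$
By (6.3), $\liminf\mathcal R_a(M)\ge\theta/2$. Let $\theta\to\vartheta-\tau$ and then $\vartheta\to1$.

**The upper bound in (6.2).** Choosing $\emptyset$ or $\mathcal X$ by a fair coin has error $1/2$, which settles $\tau=0$.

For $\tau>0$, take $\theta\in[0,1]$ with $\theta>1-\tau$. Then $(\log M)/N_\theta$ grows exponentially in $a^2$. So the right-hand side of (4.2) tends to zero, uniformly over models with $\lambda^*\le1/2$. Use $E_{M,\sigma}[A]$ on $\mathcal X_\theta$ and a fair coin on its complement. The error is at most $\theta/2+o(1)$.

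For $\tau\le1$, let $\theta\downarrow1-\tau$. For $\tau>1$, take $\theta=0$, which also proves the last assertion. ∎

### 6.2. Higher dimensions

The definitions extend to $\mathcal X\subset\mathbb R^d$ with $k(x,y)=e^{-\|x-y\|^2/2}$. There is then no right-hand cluster, and the size of $F$ enters the upper bound.

**Theorem 6.2.**

1. *Let $\mathcal X\subset\mathbb R^d$ be compact with diameter at most $2a$, and let $\mathbb P_{\mathcal X}$ have a bounded density. Let $f(\omega)$ be a measurable choice of normalized eigenfunctions, with any signs and with $\lambda(\omega)\le1/2$. Suppose that $\gamma=\|F\|_{C(\mathcal X)}>0$. Then $E_{M,\sigma}[A]$ has error $O(M^{-1/(4N)})$, where*
$$
N=Ce^{2a^2}\big(a^2+\log^+(1/\gamma)\big).
$$

2. *On $[-a,a]\times[0,1]^{d-1}$, the lower bounds of Theorem 6.1 hold for a suitable reference measure with smooth positive density. The noise acts on the first coordinate only, satisfies Assumption 1 and the eigenvalue bounds of Definition 3.1, and has $\gamma\ge e^{-Ca^2}$.*

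*Proof.* (1) Let $|F(x_0)|=\gamma$, let $e$ be a unit vector, and write $z=x+iy\in\mathcal S$. As $v$ ranges over $\mathcal X$, the arguments of $k(x_0+ze,v)$ lie in an interval of length $2a|y|$. Hence
$$
|d_Q(x_0+ze)|\ge e^{y^2/2}\cos(ay)\,d_Q(x_0+xe).
$$
The eigenvalue equation, the Cauchy–Schwarz inequality, $k^2\le k$ at real points, and $d_Q\ge e^{-2a^2}$ on $\mathcal X$ give
$$
|f(\omega)(x_0+ze)|\le2e^{a^2+y^2/4}\cos^{-1/2}(ay).
$$
Apply Lemma 4.1 with $r=2a$ on each line through $x_0$. Integration in polar coordinates gives $\mathbb P_{\mathcal X}(|F|\le t)=O(t^{1/N})$. Conclude as for (4.2).

(2) Replace each measure $Q$, including the reference measure, by $Q\otimes\nu$. Here $\nu$ has a smooth positive density on $[0,1]^{d-1}$. The second eigenvalue of $\mathcal T_\nu$ is at most $\int d_\nu^{-1}d\nu-1$, which tends to zero as $\nu$ concentrates at a point.

Since $\mathcal T_{Q\otimes\nu}=\mathcal T_Q\otimes\mathcal T_\nu$, a sufficiently concentrated $\nu$ preserves the second eigenvalues and all separation conditions. Each $f(\omega)$ is multiplied by the same positive function $\sqrt{d_\nu}/\|\sqrt{d_\nu}\|_{L^2(\nu)}$. The gauge is preserved and all clusters become cylinders, so the proofs above apply unchanged. The bound on $\gamma$ follows from $F(a)-F(-a)\ge e^{-Ca^2}$, a consequence of Lemma 2.2. ∎

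## 7. Conclusion

For Gaussian spectral clustering of uniform reference data on an interval, the consistency of the spectral expectation improves to an algebraic rate. In the worst case, however, the exponent is only $\exp(-(1+o(1))L^2/(4\sigma^2))$, and the number of samples needed is doubly exponential in $L^2/\sigma^2$. The obstruction applies to every sampling-based estimator and persists when every realization has an almost maximal spectral gap.

The cause is the factor $\sqrt{d_Q}$. By Lemma 2.1, the average of the random walk eigenfunctions $u_Q$ is strictly increasing, so thresholding it always gives an interval. The expectations in Proposition 3.2 avoid the problem as well.

Two questions remain open. In higher dimensions, for models with $\gamma\ge e^{-Ca^2}$, Theorem 6.2 places the constant in front of $a^2$ between $1$ and $2$ without identifying it. We also do not know the worst case when the noise moves points by only a few bandwidths.
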